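# A BOUNDARY ARGUMENT FOR ESTIMATING A RESTRICTED LOCATION PARAMETER OF A SYMMETRIC LOGCONCAVE DENSITY

Claude

*Autonomous unpublished manuscript*

For a location parameter $\theta\in[-m,m]$ under squared error loss, Marchand, Ouassou, Payandeh and Perron (2008) gave conditions on a symmetric unimodal model and on $m$ under which every Bayes estimator with a symmetric prior dominates the maximum likelihood estimator $\delta_{\rm mle}$. We give a short proof of their theorem. It rests on one inequality: for a symmetric logconcave density, an odd estimator which shrinks $\delta_{\rm mle}$ has no larger risk on $[-m,m]$ as soon as it has no larger risk at $\theta=m$. The same inequality (i) proves their criterion for an individual symmetric prior, with the same assumptions on the model and on $m$ but none on the shape of the prior, and (ii) gives the exact cutoff for universal dominance for every positive, symmetric, logconcave density.

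*Key words and phrases:* Bayes estimator, dominance, logconcavity, maximum likelihood, monotone likelihood ratio, restricted parameter space.

## 1. Introduction

Suppose that $X=\theta+Z$ is observed, where $Z$ has a known symmetric unimodal density $f=e^{-h}$ with cdf $F$, and that $\theta\in[-m,m]$ is to be estimated under squared error loss. The maximum likelihood estimator $\delta_{\rm mle}$ projects $X$ onto $[-m,m]$, and one would like to know which Bayes estimators improve on it. For the $N(\theta,1)$ model, Marchand and Perron (2001) showed that all symmetric priors lead to improvements when $m\le 0.4837$, a phenomenon called *universal dominance*.

Marchand, Ouassou, Payandeh and Perron (2008), hereafter MOPP, went beyond normality. For convex $h$ with $h'$ concave on $(0,2m)$, they proved that:

- (i) universal dominance holds if $mh'(m)\le 1/2$ and $F(2m)\le 5/6$ (their Corollary 3(a));
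- (ii) if $mh'(m)\le1$, and a symmetric prior density is continuous, logconcave and nondecreasing on $(0,m)$, then two explicit lower bounds on its Bayes estimator ensure dominance (their Corollary 4).

Their main theorem, Corollary 3, consists of (i) and a pointwise criterion that does not need logconcavity. Its proof analyzes the conditional risks on $|X|\le m$ and on $|X|>m$ for every $\theta$. This requires the monotonicity of Bayes estimators, a covariance inequality, the maximization over $\theta$ of a conditional expectation, and a concavity analysis of $x\mapsto h(\theta+x)-h(\theta-x)$ for each $\theta$.

The proof given here (Theorem 2) needs none of these four steps. Theorem 1 reduces the comparison to the single point $\theta=m$. At that point, every symmetric Bayes estimator has risk at most $m^2$, while the conditions in (i) make the risk of $\delta_{\rm mle}$ at least $m^2$. The same reduction gives (ii) for all symmetric priors (Theorem 3), without the result of Kubokawa (2005) on which the original proof depends. It also gives a necessary and sufficient condition for universal dominance whenever $h$ is finite and convex (Theorem 4). Only univariate models are considered.

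Several ingredients are borrowed. Pairing $x$ with $-x$ in the risk goes back at least to Moors (1981) and is central in Marchand and Perron (2001). The facts in Lemma 1 are known, and we reprove them. Theorem 1 is an elementary instance of the sign change method (Karlin (1968)), which Casella and Strawderman (1981) applied to a bounded normal mean.

The closest work in method is that of Fourdrinier and Marchand (2010). For multivariate normal models, they combine sign changes, Stein's unbiased risk estimate and conditional risks to obtain exact dominance conditions for uniform priors on spheres and an improved universal cutoff. Dou and van Eeden (2009) compare the zero estimator with $\delta_{\rm mle}$ in the normal model. We claim no novelty for the normal case of the results below.

Section 2 sets up the notation, Section 3 contains the reduction to the boundary, and Section 4 treats Bayes estimators. The proof of the main theorem uses only Section 2 and Theorem 1.

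## 2. Definitions and technical lemmas

Throughout, $X$ has density

$$
f(x-\theta)=e^{-h(x-\theta)},\qquad \theta\in[-m,m], \tag{2.1}
$$

where $m>0$ and $h:\mathbb R\to\mathbb R$ is continuous, even, and nondecreasing on $(0,\infty)$. Two further assumptions are used where indicated:

- **(L)** $h$ is convex;
- **(C)** $h$ has a concave derivative on $(0,2m)$.

Together they describe the class $H^{**}(\infty)\cap H^*(m)$ of MOPP. For this class, their condition $m\le G_h^{-1}(a)$ amounts to $mh'(m)\le a$.

Write $\delta_0=\delta_{\rm mle}$. This estimator is odd, with $\delta_0(x)=x\wedge m$ for $x>0$. A *symmetric prior* is a probability measure $\pi$ on $[-m,m]$ that is symmetric about $0$, and $\delta_\pi$ is its posterior mean.

**Definition 1.** For $x>0$ and $u\in[0,m]$, let

$$
p_u(x)=f(x-u),\qquad q_u(x)=f(x+u),\qquad w_u=p_u+q_u,
$$

$$
b_u(x)=u\,\frac{p_u(x)-q_u(x)}{p_u(x)+q_u(x)}=u\tanh\frac{h(x+u)-h(x-u)}2 .
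$$

Unimodality gives $p_u\ge q_u>0$, so $0\le b_u<m$. The risk $R(\theta,\delta)=E_\theta(\delta(X)-\theta)^2$ of a bounded odd estimator is even in $\theta$. Pairing $x$ with $-x$ gives, for $\theta\in[0,m]$,

$$
R(\theta,\delta)=\theta^2+\int_0^\infty\delta\,(\delta-2b_\theta)\,w_\theta\,dx. \tag{2.2}
$$

The gain over $\delta_0$ is therefore

$$
\Delta_\delta(\theta):=R(\theta,\delta_0)-R(\theta,\delta)=\int_0^\infty(\delta_0-\delta)(\delta_0+\delta-2b_\theta)\,w_\theta\,dx. \tag{2.3}
$$

Dominance means that $\Delta_\delta\ge0$ on $[0,m]$, with strict inequality somewhere.

**Lemma 1.** *In model (2.1), let $x>0$ and let $\pi$ be a symmetric prior.*

- (a) *The estimator $\delta_\pi$ is odd, and $\delta_\pi(x)$ is a weighted average of the values $b_u(x)$, $u\in[0,m]$.*
- (b) *Under (L), $p_u/f(u)\le p_m/f(m)$ and $q_u/f(u)\ge q_m/f(m)$ for $u\in[0,m]$. Consequently, $0\le\delta_\pi(x)\le b_m(x)<m$.*
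- (c) *Under (C), $b_m(x)\le mh'(m)\,x$ for $x<m$.*

PROOF. (a) Oddness follows from the symmetry of $f$ and $\pi$. If $\mu$ is the prior law of $|\theta|$, pairing $u$ with $-u$ gives
$$
\delta_\pi(x)=\frac{\int b_u(x)w_u(x)\,\mu(du)}{\int w_u(x)\,\mu(du)}.
$$

(b) Increments of a convex function are nondecreasing. Hence $p_u/f(u)=e^{h(u)-h(u-x)}$ is nondecreasing in $u$, and $q_u/f(u)=e^{h(u)-h(u+x)}$ is nonincreasing. It follows that $p_u/q_u\le p_m/q_m$, so $b_u\le b_m$, and (a) applies.

(c) Since $\tanh y\le y$ for $y\ge0$ and $h'$ is concave,
$$
b_m(x)\le\frac m2\int_0^x\{h'(m+t)+h'(m-t)\}\,dt\le mh'(m)\,x.\qquad\square
$$

## 3. General dominance results

**Theorem 1.** *In model (2.1), assume (L), and let $\delta$ be odd with $|\delta|\le\delta_0$ on $(0,\infty)$. Then*

$$
\Delta_\delta(\theta)\ge\frac{f(\theta)}{f(m)}\,\Delta_\delta(m),\qquad 0\le\theta\le m. \tag{3.1}
$$

*If also $|\delta|<\delta_0$ on a set of positive Lebesgue measure, then $\delta$ dominates $\delta_0$ if and only if $R(m,\delta)\le R(m,\delta_0)$.*

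PROOF. Put $s=\delta_0+\delta$, so that $0\le s\le2m$ on $(0,\infty)$. Using first $p_\theta\ge q_\theta$ and then Lemma 1(b),

$$
\begin{aligned}
(s-2b_\theta)w_\theta&=s(p_\theta+q_\theta)-2\theta(p_\theta-q_\theta)\\
&\ge(2m+s)\,q_\theta-(2m-s)\,p_\theta\\
&\ge\frac{f(\theta)}{f(m)}\{(2m+s)\,q_m-(2m-s)\,p_m\}
=\frac{f(\theta)}{f(m)}(s-2b_m)w_m .
\end{aligned}
$$

Multiply by $\delta_0-\delta\ge0$ and integrate to obtain (3.1). Under the additional assumption, $\Delta_\delta(0)=\int_0^\infty(\delta_0^2-\delta^2)w_0\,dx>0$, which gives the last assertion. $\square$

The rest of this section is needed only for Theorem 3. Define

$$
\alpha=E_m\!\left[\frac{b_m(|X|)}{m}\,\Big|\,|X|>m\right]=\frac{1-2F(-2m)}{1+2F(-2m)},\qquad
\beta=E_m\!\left[\frac{b_m(|X|)}{|X|}\,\Big|\,|X|\le m\right],
$$

and consider the conditions

$$
\delta(m)\ge(2\alpha-1)m,\qquad \delta(x)\ge(2\beta-1)x\quad\text{for }0<x<m. \tag{3.2}
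$$

Condition (3.5) of MOPP implies (3.2): it has strict inequalities, and it replaces $\beta$ by the supremum over $\theta\in[0,m]$ of the analogous expectation. The next result thus contains their Corollary 1. Its proof is their covariance argument, now required only at $\theta=m$. We use Chebyshev's inequality: two bounded functions of a real random variable that are monotone in the same direction have nonnegative covariance.

**Corollary 1.** *In model (2.1), assume (L) and (C). Let $\delta$ be odd, satisfy (3.2), and satisfy $\delta\le\delta_0$ on $(0,\infty)$. Suppose that $x(x-\delta(x))$ is nondecreasing on $(0,m)$ and that $\delta$ is nondecreasing on $[m,\infty)$. Then $\Delta_\delta(m)\ge0$. If also $\delta<m$ on $[m,\infty)$, then $\delta$ dominates $\delta_0$.*

PROOF. By (L), $b_m$ is nondecreasing. By (C), $t\mapsto h'(m+t)+h'(m-t)$ is even and concave on $(-m,m)$, hence nonincreasing on $[0,m)$. Thus $h(m+x)-h(m-x)$ is nonnegative and concave on $[0,m)$. So is $b_m$, because $\tanh$ is increasing and concave on $[0,\infty)$. As $b_m(0+)=0$, the ratio $b_m(x)/x$ is nonincreasing on $(0,m)$.

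From (2.3) and (3.2),
$$
\tfrac12\Delta_\delta(m)\ge\int_0^m x(x-\delta)\Big(\beta-\frac{b_m}{x}\Big)w_m\,dx+\int_m^\infty(m-\delta)(\alpha m-b_m)\,w_m\,dx .
$$
The factors $\beta-b_m/x$ and $\alpha m-b_m$ have mean zero for the weight $w_m$ on their respective intervals. Each is monotone in the same direction as its cofactor, $x(x-\delta)$ or $m-\delta$. Both integrals are therefore nonnegative.

Finally, since $\beta\ge0$ and $\alpha>0$, we have $\delta(x)\ge-x$ on $(0,m)$ and $\delta>-m$ on $[m,\infty)$. Theorem 1 gives the last assertion. $\square$

## 4. Bayesian dominance results

Here is the main theorem of MOPP (their Corollary 3). Their hypothesis in (b) is
$$
2m\tanh\{(h(x+u)-h(x-u))/2\}\le x\wedge m\qquad\text{for all }u\in[0,m],\ x>0,
$$
which implies the one below.

**Theorem 2.** *In model (2.1), $\delta_\pi$ dominates $\delta_{\rm mle}$ for every symmetric prior $\pi$ in either of the following cases:*

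- (a) *(L) and (C) hold, $mh'(m)\le\frac12$, and $F(2m)\le\frac56$;*
- (b) *$2b_u(x)\le x\wedge m$ for all $u\in[0,m]$ and $x>0$.*

PROOF. (a) By Lemma 1, $0\le\delta_\pi\le b_m<m$ on $(0,\infty)$, and $b_m(x)\le x/2$ on $(0,m)$. By Theorem 1, it therefore suffices to compare the risks at $\theta=m$. There (2.2) gives $R(m,\delta_\pi)\le m^2$, whereas

$$
\begin{aligned}
R(m,\delta_0)-m^2&=\int_0^m x(x-2b_m)\,w_m\,dx+m^2\int_m^\infty(3q_m-p_m)\,dx\\
&\ge m^2\left\{3\big(1-F(2m)\big)-\tfrac12\right\}\ \ge\ 0 .
\end{aligned}
$$

(b) As in MOPP, this case is a pointwise comparison. Lemma 1(a) gives $0\le\delta_\pi\le\delta_0/2$ on $(0,\infty)$. The integrand in (2.3) is then nonnegative for every $\theta\in[0,m]$, and positive for $\theta=0$. $\square$

*Example 1 (Logconvex and Student densities).* The cutoffs of MOPP for these models follow from (b).

If $h$ is Lipschitz with constant $K$, then $h(x+u)-h(|x-u|)\le2K(x\wedge u)$. Hence $b_u\le mK\delta_0$, and (b) holds for $m\le1/(2K)$. For a density that is logconvex on $(0,\infty)$ with $h'(0+)<\infty$, take $K=h'(0+)$.

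For the standard Student density with $\nu\ge1$ degrees of freedom, put $c=(\nu+1)/2$. The inequality $\tanh(cy)\le c\tanh y$, $y\ge0$, yields a bound of Marchand and Perron (2005):
$$
b_u(x)=u\tanh\Big(c\operatorname{artanh}\frac{2ux}{\nu+u^2+x^2}\Big)\le\frac{(\nu+1)m^2x}{\nu+m^2+x^2}.
$$
The right side is at most $x/2$ if $m^2\le\nu/(2\nu+1)$, and at most $m/2$ if $m^2\le1/(\nu+2)$. The second condition implies the first, so (b) holds for $m\le(\nu+2)^{-1/2}$.

For larger $m$, dominance depends on the prior. The next result contains Corollary 4 of MOPP.

**Theorem 3.** *In model (2.1), assume (L), (C) and $mh'(m)\le1$. If $\pi$ is any symmetric prior for which $\delta_\pi$ satisfies (3.2), then $\delta_\pi$ dominates $\delta_{\rm mle}$.*

PROOF. Let $\ell$ be the odd estimator equal to $(2\beta-1)x$ on $(0,m)$ and to $(2\alpha-1)m$ on $[m,\infty)$. We have $\alpha<1$, and $\beta\le1$ by Lemma 1(c). Corollary 1 thus gives $R(m,\ell)\le R(m,\delta_0)$.

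For $x<y$, the ratio $f(y-u)/f(x-u)$ is nondecreasing in $u$ by (L). Chebyshev's inequality under the posterior given $x$ then shows that $\delta_\pi(x)\le\delta_\pi(y)$. Together with (3.2) and Lemma 1, this gives
$$
\ell\le\delta_\pi\le b_m\le\delta_0\quad\text{and}\quad0\le\delta_\pi<m\qquad\text{on }(0,\infty).
$$
Since $d(d-2b_m)$ decreases in $d$ for $d\le b_m$, (2.2) yields $R(m,\delta_\pi)\le R(m,\ell)\le R(m,\delta_0)$. Apply Theorem 1. $\square$

Finally, the inequality $R(m,\delta_0)\ge m^2$ in the proof of Theorem 2(a) characterizes universal dominance under (L) alone.

**Theorem 4.** *In model (2.1), assume (L), and let $Z$ have density $f$. Then $\delta_\pi$ dominates $\delta_{\rm mle}$ for every symmetric prior $\pi$ if and only if*

$$
E\,[Z^2\wedge4m^2]\ge2m^2. \tag{4.1}
$$

PROOF. See the Appendix.

*Example 2 (Normal and Laplace densities).* The quantity $E[(Z/m)^2\wedge4]$ decreases continuously from $4$ to $0$ as $m$ grows, so (4.1) has the form $m\le m^*$.

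For the standard normal density, numerical solution gives $m^*\approx0.520$, compared with $0.4837$ from Theorem 2(a). This is also the cutoff for the zero estimator studied by Dou and van Eeden (2009).

For $f(z)=\frac12e^{-|z|}$, $m^*$ is the positive root of $1-(1+2m)e^{-2m}=m^2$. Thus $m^*\approx0.546$, compared with $0.5$.

## Appendix

PROOF OF THEOREM 4. When $\theta=m$, the loss of $\delta_0$ is $0$ for $Z\ge0$ and $Z^2\wedge4m^2$ for $Z<0$. Hence (4.1) is equivalent to

$$
R(m,\delta_0)-m^2=\int_0^\infty\{(z^2\wedge4m^2)-2m^2\}f(z)\,dz\ge0. \tag{A.1}
$$

This is necessary, because the point mass at $0$ has Bayes estimator $0$, whose risk at $m$ is $m^2$.

Conversely, assume (A.1). Lemma 1(b) and (2.2) give $R(m,\delta_\pi)\le m^2\le R(m,\delta_0)$. To apply Theorem 1, it remains to check that $b_m(x)\le x$ on $(0,m)$.

We claim that $h(2m)-h(m)\le1$. Suppose not, and split the integral in (A.1) into three parts.

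- On $(0,m)$, we have $z^2-2m^2<0$ and $f(z)\ge f(m)$. The contribution is at most $-\frac53m^3f(m)$.
- On $(m,2m)$, we have $(z^2-2m^2)f(z)\le(z^2-2m^2)f(\sqrt2\,m)$. The contribution is at most $\frac13m^3f(\sqrt2\,m)\le\frac13m^3f(m)$.
- On $(2m,\infty)$, convexity and $h(2m)-h(m)>1$ give $f(z)\le f(m)e^{-(z-m)/m}$. The contribution is at most $\frac2e\,m^3f(m)$.

Since $-\frac53+\frac13+\frac2e<0$, this contradicts (A.1) and proves the claim.

For $0<x<m$, convexity shows that the slope of the chord of $h$ over $[m-x,m+x]$ is at most the slope over $[m,2m]$, hence at most $1/m$. Therefore
$$
b_m(x)\le\frac m2\{h(m+x)-h(m-x)\}\le x.\qquad\square
$$
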